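\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\Dl}{\underline D}
\newcommand{\Du}{\overline D}
\newcommand{\dout}{d_{\mathrm{INTER}}}
\newcommand{\din}{d_{\mathrm{INTRA}}}
\newcommand{\eps}{\epsilon}
\begin{document}

\title{Bandit Clustering of Data Sequences: The Sharp Sample Complexity for Every Number of Arms and Every Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the clustering of $M$ data sequences (arms) that are sampled one at a time, with error probability at most $\delta$. The characteristic time gives the optimal sample complexity when $\delta\to0$ with the arms fixed. It does not do so when the arms are many and $\delta$ is moderate. We determine the sample complexity for all $M$ and $\delta$ together. It is governed by the value $\Psi$ of a linear program that adds one family of constraints to the usual change-of-measure program: an arm must be told apart from $Q$ alike arms of another cluster at confidence $\delta/Q$. Averaged over the orderings of the arms, every $\delta$-probably correct algorithm needs $(1-\delta)\Psi-O(M)$ samples. For single-linkage clustering, we give an algorithm that attains this bound in the local minimax sense, up to a factor $1+\eps$ and an additive $O(M)$, on every instance with a given margin. Cluster sizes and shapes are arbitrary, and the arms may come from a nonparametric class. For every clustering rule that depends only on the set of arm distributions, including rules with an unknown number of clusters, the same holds with an additive $O(M\log(1/\delta))$. When the arms are drawn from a population, this yields the exact constant in front of $M\log M$.
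\end{abstract}

\begin{IEEEkeywords}
Multi-armed bandit, single linkage, moderate confidence, local minimax, sample complexity.
\end{IEEEkeywords}

\section{Introduction}

In bandit online clustering (BOC), a learner must group $M$ data sequences, or arms, according to their unknown distributions. It observes one arm at a time, decides when to stop, and may err with probability at most $\delta$. In an application such as market segmentation the arms are customers, so $M$ is large and $\delta$ is perhaps $0.05$.

Chandran, Reddy and Bhashyam \cite{crb} formulated BOC for clusters defined by single linkage (SLINK), which lets the arms of one cluster have different distributions. They showed that $T^*\log(1/\delta)$ samples are asymptotically necessary, where $T^*$ is the characteristic time, and gave an algorithm, ATBOC, that comes within a factor of two for Gaussian arms. These guarantees concern the opposite limit, in which $M$ is fixed and $\delta\to0$.

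That limit says little about many arms. The Gaussian stopping threshold of ATBOC grows at least linearly in $M$, while its statistic is limited by the least sampled arm. The deeper difficulty is that $T^*\log(1/\delta)$ is then no longer the right target.

This paper finds the right target and attains it. As an illustration, take unit-variance Gaussian arms, half of them at each of two points at distance $\Delta$. We show that the optimal expected number of samples for SLINK is
\begin{equation}\label{eq:two}
(1+o(1))\,(1-\delta)\,\frac{M}{\Delta^2}\,\max\Big\{10\log\frac1\delta,\ 2\log\frac M\delta\Big\}
\end{equation}
as $M\to\infty$, uniformly in $\delta\le1/2$. The first term corresponds to $T^*\log(1/\delta)$. It gives the answer only when $\delta\le M^{-1/4}$, and the two costs combine through a maximum rather than a sum.

\subsection{Related Work}

The characteristic time goes back to Chernoff \cite{chernoff} and to Garivier and Kaufmann \cite{gk}. For clusters of identical arms it is attained in \cite{yang}. For SLINK, \cite{ebc} removes the factor of two of \cite{crb} in compact parametric models. Degenne and Serr\'e \cite{ds} study optimal rates of testing and identification in general models. These are results about a fixed instance as $\delta\to0$.

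At moderate confidence, results for unknown distributions are typically tight up to constant or logarithmic factors. Simchowitz, Jamieson and Recht \cite{sjr} showed that the characteristic time can miss dominant terms, and we use their benchmark of averaging over orderings of the arms. Gaussian best-arm identification is now understood up to universal constants \cite{akl}. For clustering, \cite{maxgap} treats two clusters on the line, and \cite{kernel} treats identical nonparametric arms through kernels. Thuot et al.\ \cite{thuot} find the minimax order for balanced clusters of arms with equal means, including a term $M\log(M/\delta)$. They also cover growing dimension, which we do not.

Sharp constants with many arms are known when each arm follows one of two \emph{known} laws. Malloy and Nowak \cite{mn} obtain the cost $\log Q/\mathrm{KL}$ per arm for recovering $Q$ exceptional arms, and Gu, Li and Xu \cite{glx} obtain sharp bounds for noisy counting. These are the closest precursors of our additional constraints. Our algorithm borrows the use of representatives from \cite{thuot}, and its first step is in the spirit of median elimination \cite{emm}.

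\subsection{Our Contributions}
\begin{itemize}
\item We prove a lower bound that holds for every $M$ and $\delta$, given by an explicit linear program (Theorem~\ref{th:lb}).
\item We propose the Census and Screening BOC algorithm (CASBOC). For SLINK it is locally minimax optimal up to a factor $1+\eps$ and an additive $O(M)$, uniformly in $M$, $\delta$ and the instance (Theorem~\ref{th:main}). This covers Euclidean distances between parameters and the maximum mean discrepancy (MMD) between smooth densities.
\item For arbitrary clustering rules, CASBOC is optimal in the same sense up to an additive $O(M\log(1/\delta))$ (Theorem~\ref{th:any}). For large populations this gives a closed-form constant that cannot be improved even by an algorithm tailored to the population (Corollary~\ref{cor:pop}).
\end{itemize}
Nonparametric arms and an unknown number of clusters are the two extensions proposed in \cite{crb}.

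\subsection{Paper Organization and Notation}
Section~\ref{sec:model} gives the model and Section~\ref{sec:lb} the lower bound. Section~\ref{sec:alg} presents CASBOC and its guarantees. Sections~\ref{sec:impl} and~\ref{sec:ex} discuss computation and examples, and Section~\ref{sec:end} concludes. The proofs are in the appendices. We write $[M]=\{1,\dots,M\}$ and $L=\log(1/\delta)$, and we take $\delta\in(0,1/2]$ throughout.

\section{System Model and Preliminaries}\label{sec:model}

\subsection{Clustering problem setup}
Let $(\Theta,d)$ be a compact metric space. Each $\theta\in\Theta$ indexes a law $P_\theta$ on a common measurable space. Our standing assumption is that
\[
D(\theta,\theta'):=\mathrm{KL}(P_\theta\|P_{\theta'})\ \text{ is finite and continuous on }\Theta^2,\text{ and positive for }\theta\ne\theta'.
\]
Put $\Du=\max D$, and $\Dl(a)=\min\{D(\theta,\theta'):d(\theta,\theta')\ge a\}>0$ for $0<a\le\operatorname{diam}\Theta$. An instance is a vector $\mu\in\Theta^M$. Arm $m$ produces i.i.d.\ samples from $P_{\mu_m}$, independently of the other arms.

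The assumption holds for a minimal exponential family on a compact subset of the interior of its parameter space, such as Gaussians with means in a ball. It also holds for the nonparametric class of densities on a cube with a given Lipschitz constant and a given positive lower bound. There $d$ may be the $L^2$ distance or the MMD of a continuous characteristic kernel. In both cases this class is a compact convex subset of a Hilbert space.

\subsection{Clustering rules and cluster distances}
A \emph{clustering rule} $\cC$ assigns to each finite subset of $\Theta$ a partition of that subset, or is undefined on it. We write $\cC(\mu)$ for the partition of $[M]$ induced by applying the rule to $\{\mu_1,\dots,\mu_M\}$.

A \emph{labeled family} is a finite family of pairs $(\theta,k)$, where $k$ is a label. It is \emph{valid} if the rule is defined on its points, and two members have the same label exactly when their points are in the same block. Thus a cluster index vector $(c_m)$ is correct for $\lambda\in\Theta^M$ exactly when the family $((\lambda_m,c_m))_m$ is valid. We let $\mathrm{Alt}(\mu)$ be the set of $\lambda\in\Theta^M$ for which $\cC(\mu)$ is not correct.

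For a labeled family, $\dout$ is the least distance between members with different labels. A \emph{split} divides the members of one label into two nonempty sides, and its \emph{width} is the least distance between the sides. The largest width of a split is $\din$, which is $0$ if there is no split. Equivalently, $\din$ is the least step length that connects each label class.

The SLINK rule with $K\ge2$ clusters returns the partition into $K$ blocks with $\din<\dout$. This partition is unique when it exists. As in the proofs of \cite{crb}, a tie counts as an alternative. Rules with unknown $K$ include cutting the SLINK dendrogram at a given height, or at its largest gap.

\subsection{Separation assumption}
Two labeled families are \emph{$s$-close} if each member of either one is within distance $s$ of a member of the other with the same label. A family has \emph{margin} $\eta$ if every family $\eta$-close to it is valid. We take $\eta\le\operatorname{diam}\Theta$. An instance has margin $\eta$ if it does when labeled by $\cC(\mu)$.

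If $\mu$ has margin $\eta$, then arms in different clusters are more than $\eta$ apart, and every $\lambda\in\mathrm{Alt}(\mu)$ moves some arm by more than $\eta$. Each of $\dout$ and $\din$ differs by at most $2s$ between $s$-close families. For SLINK, therefore, $\dout-\din>4\eta$ implies margin $\eta$.

\subsection{Clustering algorithm and performance metric}
An algorithm chooses arms adaptively, possibly at random, and outputs a partition after $\tau$ samples.

\begin{definition}
An algorithm is $\delta$-probably correct ($\delta$-PC) if, on every $\lambda\in\Theta^M$, it stops with an incorrect output with probability at most $\delta$, and if it stops almost surely whenever $\lambda$ has a positive margin.
\end{definition}

Let $\overline\E^\pi_\mu[\tau]$ be the expected sample size of an algorithm $\pi$, averaged over the $M!$ orderings of the arms of $\mu$. Let $\mathcal B_r(\mu)=\{\mu':\max_m d(\mu_m,\mu'_m)\le r\}$. The \emph{local minimax complexity} is
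\[
R_r(\mu,\delta)=\inf_{\pi\ \delta\text{-PC}}\ \sup_{\mu'\in\mathcal B_r(\mu)}\overline\E^\pi_{\mu'}[\tau].
\]
The competitor $\pi$ may be designed for $\mu$, and $r$ may be arbitrarily small. If $\mu$ has margin $\eta$ and $r\le\eta/2$, every instance in $\mathcal B_r(\mu)$ has margin $\eta/2$ and the same partition as $\mu$.

\section{Lower Bound}\label{sec:lb}

Let $Q_b$ be the number of arms whose parameter equals $\mu_b$. Define $\Psi(\mu,\delta)$ as the minimum of $\sum_m n_m$ over $n\in\mathbb R_+^M$ subject to
\begin{align}
\sum_{m}n_mD(\mu_m,\lambda_m)&\ge\log\frac1\delta&&\text{for all }\lambda\in\mathrm{Alt}(\mu),\label{eq:I}\\
n_mD(\mu_m,\mu_b)&\ge\log\frac{Q_b}\delta&&\text{for all }m,b\text{ in different clusters}.\label{eq:II}
\end{align}
With \eqref{eq:I} alone the value is $T^*(\mu)\log(1/\delta)$, the bound of \cite{crb}. The part of $\Psi$ that does not depend on $\delta$ is
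\[
\Phi(\mu)=\sum_{m}\ \max_{b\text{ outside the cluster of }m}\frac{\log Q_b}{D(\mu_m,\mu_b)},
\]
where an empty maximum is $0$. If $\mu$ has margin $\eta$, then $\Phi\le\Psi\le\Phi+ML/\Dl(\eta)$.

\begin{theorem}\label{th:lb}
For every clustering rule, every $\mu$ with margin $\eta$ and every $\delta$-PC algorithm $\pi$,
\[
\overline\E^\pi_\mu[\tau]\ge(1-\delta)\Psi(\mu,\delta)-\frac{M\log2}{\Dl(\eta)}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lb}.\end{proof}

Let $\Psi_r$ and $\Phi_r$ be the suprema of $\Psi$ and $\Phi$ over $\mathcal B_r(\mu)$. In effect, they count nearly equal arms as equal. For $r\le\eta/2$, Theorem~\ref{th:lb} gives
\begin{equation}\label{eq:R}
R_r(\mu,\delta)\ge(1-\delta)\Psi_r(\mu,\delta)-\frac{M\log2}{\Dl(\eta/2)}.
\end{equation}

\section{Census and Screening Bandit Online Clustering (CASBOC) Algorithm and its Performance}\label{sec:alg}

CASBOC first takes a cheap census of where the arms lie and how many lie there. It then solves a small linear program and screens each arm separately. It uses the following estimator, which may abstain by returning $\bot$. An estimate is \emph{bad} if it is $\bot$ or is farther than $\rho$ from the true parameter.

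\begin{lemma}\label{lem:est}
For every $\kappa>0$ and every sufficiently small $\rho>0$, there are a finite $\rho$-net $\cN\subset\Theta$, constants $c>0$ and $C_0\ge1$, and estimators $\hat\theta_t\in\cN\cup\{\bot\}$ based on $t$ samples, such that for all $\theta,z\in\Theta$,
\begin{align}
\Pb_\theta(\hat\theta_{t'}\text{ is bad for some }t'\ge t)&\le C_0e^{-ct},\label{eq:bad}\\
\Pb_\theta\big(d(\hat\theta_t,z)\le4\rho\big)&\le e^{-t(D(z,\theta)-\kappa)}.\label{eq:ld}
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{app:est}.\end{proof}

\subsection{Algorithm Description}
The tuning parameters are $\eps\le1/10$, $\eta$ and $r\le\eta/2$. The other constants are fixed in the following order. Apart from $L_j$, none depends on $M$ or $\delta$.
\begin{enumerate}
\item Put $I=\lceil3/\eps\rceil$. By uniform continuity, choose $r/100=a_0>a_1>\dots>a_I=:s>0$ such that
\begin{equation}\label{eq:scale}
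d(z,y)\ge a_{i-1},\quad d(y,y')\le84a_i\quad\Longrightarrow\quad D(z,y')\le(1+\eps)D(z,y).
\end{equation}
\item Put $\kappa=\eps\Dl(s)/2$. Choose $\rho\le s/15$ so that Lemma~\ref{lem:est} applies and $|D(z,y)-D(z,y')|\le\kappa$ whenever $d(y,y')\le15\rho$. Put $H=|\cN|$. Partition $\Theta$ into \emph{cells} according to the nearest point of $\cN$, called the center of the cell.
\item Put $J=\lceil2/(c\eps)\rceil$, $B=\max\{1/c,2/\Dl(s)\}$, $p=\eps\min\{\Dl(s),1/(4HC_0)\}$ and $M_0=\eps^{-1}\max\{1,H/c,(4H+2)/\Dl(s)\}$.
\item Put $p_j=p2^{-j}$ and $L_j=\log(2^jA/(\eps\delta))$, where $A$ is the constant in Appendix~\ref{app:pc}.
\end{enumerate}
For $M\ge M_0$, CASBOC runs Algorithm~\ref{alg} for $j=1,2,\dots$ until a round produces an output. Every step uses fresh samples. For $M<M_0$, it runs the simpler rounds of Appendix~\ref{app:few}.

\begin{algorithm}
\caption{Round $j$ of CASBOC}\label{alg}
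\begin{algorithmic}[1]
\STATE \textbf{Census.} Assign a point $z_m\in\cN$ to each arm. Let $V_z=|\{m:z_m=z\}|$ and $S=\{z:V_z\ge1\}$.
\STATE Let $Z$ be $S$ labeled by $\cC$, with labels $\ell(z)$. Let $\hat V$ be the second largest total of $V$ over a cluster of $Z$, or $1$ if there is one cluster.
\STATE End the round if $Z$ is undefined, if it does not have margin $\eta/2$, or if $\log\hat V>j^3$.
\STATE \textbf{Plan.} Solve \eqref{eq:lp} and set the budgets $n(z)$ by \eqref{eq:budget}.
\STATE \textbf{Anchors.} For each $z\in S$, draw a uniformly random arm with $z_m=z$ and sample it $\lceil(L_j+\log(1/p_j))/c\rceil$ times. End the round unless its estimate is within $2\rho$ of $z$. Give this arm the label $\ell(z)$.
\STATE \textbf{Screening.} Sample each other arm until the first $t$ at which some $z\in S$ has $t\ge n(z)$ and $d(\hat\theta_t,z)\le4\rho$. \emph{Declare} the arm at such a $z$ and give it the label $\ell(z)$. End the round if this step exceeds $T_j$ samples in total.
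\STATE Let $U_z$ be the number of arms declared at $z$. If \eqref{eq:check} holds, output the labels.
\end{algorithmic}
\end{algorithm}

\subsubsection{Sampling Rule}
The census starts by sampling every arm $t_j$ times, where $t_j=O(j)$ is given in Lemma~\ref{lem:census}. At each $t=t_j,t_j+1,\dots$, a point $z$ \emph{opens} permanently if at least $Me^{-ct/2}$ unassigned arms have the estimate $z$. Every unassigned arm whose estimate is an open point is then assigned to that point. The remaining arms are sampled once more. Crowded points open early, so only the rare arms are sampled for long.

A \emph{threat} is a set $Y$ of pairs $(z,y)\in S\times\cN$ with $d(z,y)>s$, such that the family
\[
Z+Y:=Z\cup\{(y,\ell(z)):(z,y)\in Y\}
\]
is $2s$-close to an invalid family. A pair $(z,y)$ stands for an arm that lies at $y$ but passes for $z$. Threats are nonempty because $Z$ has margin $\eta/2$. With $\bar u=(L_j+\log\hat V)/\Dl(s)$, the plan is a solution $u$ of
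\begin{equation}\label{eq:lp}
\mathrm{LP}=\min_{0\le u\le\bar u}\sum_{z\in S}V_zu(z)\quad\text{s.t.}\quad
\begin{cases}
\sum_{(z,y)\in Y}u(z)D(z,y)\ge L_j&\text{for all threats }Y,\\
u(z)D(z,z')\ge L_j+\log\min\{V_z,V_{z'}\}&\text{if }\ell(z)\ne\ell(z').
\end{cases}
\end{equation}
Any constraint in which some $u(z)$ equals $\bar u$ is satisfied, so the program is feasible. The budgets are
\begin{equation}\label{eq:budget}
n(z)=\frac{u(z)}{1-\eps}+\eps L_j+B\log\frac{M}{p_jV_z}.
\end{equation}
The time limit is $T_j=M(2\bar u+\eps L_j+C_1j)$, with $C_1$ given in Lemma~\ref{lem:live}.

\subsubsection{Stopping and Declaration Rules}
The census fails with a probability that does not shrink with $\delta$, so it cannot be trusted. The anchors certify that every point of $S$ has an arm nearby. The final test
\begin{equation}\label{eq:check}
U_z\le(2H^2+1)\max\{V_{z'}:d(z,z')\le8\rho\}\qquad\text{for all }z\in S
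\end{equation}
certifies that no count was badly underestimated.

Two devices surround the rounds. First, with probability $(1-2\eps)\delta$, CASBOC outputs an arbitrary partition without sampling. This accounts for the factor $1-\delta$. Second, after every $\lceil1/\eps\rceil$ samples, it spends one sample on a \emph{fallback} that guarantees termination. Stage $k=1,2,\dots$ of the fallback uses Lemma~\ref{lem:est} to estimate all arms to within $1/k$, with failure probability at most $\eps\delta2^{-k}$. It outputs the partition of the estimates if they have margin $1/k$.

\subsection{CASBOC Algorithm Performance}

\begin{theorem}\label{th:pc}
For every clustering rule and every choice of the tuning parameters, CASBOC is $\delta$-PC on all of $\Theta^M$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:pc}.\end{proof}

The next theorem is our main result. In it and in Theorem~\ref{th:any}, the tuning parameter of CASBOC is a small multiple of the stated $\eps$. The constants $C,C'$ depend only on $\eps,\eta,r$ and the class of laws.

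\begin{theorem}[Single linkage]\label{th:main}
Let $\Theta$ be a convex subset of a Hilbert space with the induced distance, and let $\cC$ be SLINK with $K\ge2$ clusters. Fix $\eps>0$ and $0<r\le\eta/2$. For every $M$, every $\delta\le1/2$ and every $\mu\in\Theta^M$ with margin $\eta$, CASBOC satisfies
\[
\E_\mu[\tau]\le(1+\eps)(1-\delta)\Psi_r(\mu,\delta)+CM\le(1+\eps)R_r(\mu,\delta)+C'M.
\]
\end{theorem}

\begin{theorem}[Any rule]\label{th:any}
Let $\Theta$ and $\cC$ be arbitrary as in Section~\ref{sec:model}. Fix $\eps>0$ and $0<r\le\eta/2$. For every $M$, every $\delta\le1/2$ and every $\mu$ with margin $\eta$, CASBOC satisfies
\[
\E_\mu[\tau]\le(1+\eps)(1-\delta)\Phi_r(\mu)+CM\log\frac1\delta\le(1+\eps)R_r(\mu,\delta)+C'M\log\frac1\delta.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:main} for both theorems.\end{proof}

To see when the additive terms are negligible, let $M_2$ be the size of the second largest cluster, or $1$ if there is one cluster. Move each arm to the center of its cell. Each of the two largest clusters then has at least $M_2/H$ equal arms, and every arm lies outside one of these clusters. Hence
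\begin{equation}\label{eq:size}
\Phi_r\ge\frac M{\Du}\log\frac{M_2}H,\qquad\text{and, with at least two clusters,}\qquad\Psi_r\ge\frac M{\Du}\log\frac{M_2}{H\delta}.
\end{equation}
So Theorem~\ref{th:main} is sharp whenever $M_2/\delta\to\infty$, whatever the relative speeds of $M_2$ and $1/\delta$. In particular, it is sharp as $\delta\to0$, uniformly in $M$. Theorem~\ref{th:any} is sharp when $\log(1/\delta)=o(\log M_2)$.

\section{Implementation Details and Computational Complexity}\label{sec:impl}

The estimator tracks finitely many empirical averages, and \eqref{eq:lp} has at most $H$ variables. The threats and the margin test form a finite table that does not depend on $M$ or $\delta$. For $M\ge M_0$, each round therefore takes a number of arithmetic operations proportional to its number of samples. By contrast, the statistic of \cite{crb} is a minimum over exponentially many splits of a cluster.

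For SLINK, Lemma~\ref{lem:three} shows that three displaced arms suffice to witness any threat. The threat constraints can thus be replaced by $O(H^6)$ explicit ones. The hidden constants depend on the size of the net and are large, and we have not tried to optimize them.

\section{Examples}\label{sec:ex}

\subsection{Large populations}
Let $G$ be a probability measure on $\Theta$ whose support is a disjoint union of nonempty closed sets $\Omega_1,\dots,\Omega_K$, with $K\ge2$. For $x\in\Omega_k$, let $D_G(x)$ be the minimum of $D(x,y)$ over $y\in\bigcup_{l\ne k}\Omega_l$.

\begin{corollary}\label{cor:pop}
Let $\mu^{(M)}$ be instances with parameters in the support of $G$, whose empirical measures converge weakly to $G$. Suppose that, for large $M$, they have a common positive margin and are clustered according to $\Omega_1,\dots,\Omega_K$. If $\log(1/\delta)=o(\log M)$, then
\[
\inf_{\pi\ \delta\text{-PC}}\overline\E^\pi_{\mu^{(M)}}[\tau]=(1+o(1))(1-\delta)\,M\log M\int\frac{G(dx)}{D_G(x)}.
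\]
This value is attained by an algorithm that knows neither $G$ nor the margin.
\end{corollary}
\begin{proof}See Appendix~\ref{app:pop}.\end{proof}

No supremum over nearby instances appears here. For SLINK with connected sets $\Omega_k$, the hypotheses hold almost surely for i.i.d.\ draws from $G$.

\begin{remark}
The proof of the constraints \eqref{eq:II} uses only laws that already occur in $\mu$. When $G$ has $K$ atoms, the same constant is therefore optimal in the equal-means model of \cite{yang,thuot}, even if the $K$ laws are known.
\end{remark}

\subsection{Two Gaussian groups}
We derive \eqref{eq:two}. Let $\Theta$ be a compact convex set of means, so that $D(\theta,\theta')=\|\theta-\theta'\|^2/2$. Move one arm by $2\Delta/5$ towards the other group, and move one arm of that group by $\Delta/5$ towards the first. Then $\dout=\din$. Averaging \eqref{eq:I} over all such choices gives $\Psi\ge10ML/\Delta^2$, while \eqref{eq:II} gives $\Psi\ge2M\log(M/(2\delta))/\Delta^2$.

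Conversely, let $\mu'\in\mathcal B_r(\mu)$ and $\lambda\in\mathrm{Alt}(\mu')$, with displacements $e_m=\|\lambda_m-\mu'_m\|$ satisfying $\sum e_m^2\le\Delta^2$. Let $m,m'$ attain $\dout$. One side of a widest split contains an arm with displacement at most $\Delta\sqrt{2/M}$. Let $m''$ be any arm on the other side. Then $\dout\le\din$ gives
\[
e_m+e_{m'}+e_{m''}\ge\Delta-4r-\Delta\sqrt{2/M}.
\]
Here $m''$ may equal $m$ or $m'$. By Cauchy--Schwarz, $\sum e_m^2$ is at least one fifth of the square of the right side. So equal values of $n_m$ show that $\Psi_r$ matches the larger of the two lower bounds as $M\to\infty$ and $r\to0$. Theorems~\ref{th:lb} and~\ref{th:main} now give \eqref{eq:two}.

\section{Conclusion and Future Directions}\label{sec:end}
Adding the constraints \eqref{eq:II} to the program that defines the characteristic time gives the local minimax sample complexity of bandit SLINK clustering for every number of arms and every confidence level. Three questions remain. For rules other than SLINK in a Hilbert space, we have not shown sharpness when $\log(1/\delta)$ is comparable to $\log M_2$ or larger. Our constants depend on the margin and on the covering numbers of $\Theta$, so vanishing margins and growing dimension are not covered. Finally, classes with a discontinuous divergence, such as all sub-Gaussian laws, fall outside our assumption.

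\appendices

\section{Proof of Theorem~\ref{th:lb}}\label{app:lb}
Replace $\pi$ by the algorithm that first permutes the arms uniformly at random. This algorithm is $\delta$-PC, and its expected sample size at $\mu$ is $\overline\E^\pi_\mu[\tau]$, which we may assume finite. It is symmetric: permuting the instance permutes the law of the output.

Let $n_m$ be the expected number of pulls of arm $m$ under $\mu$. Let $E$ be the event that the algorithm stops and outputs $\cC(\mu)$. The transportation inequality \cite[Lemma~1]{kcg}, applied at $\min(\tau,t)$ with $t\to\infty$, states that $\sum_mn_mD(\mu_m,\lambda_m)\ge\mathrm{kl}(\Pb_\mu(E),\Pb_\lambda(E))$, where $\mathrm{kl}$ is the binary relative entropy. Since $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$,
\begin{equation}\label{eq:transport}
\sum_mn_mD(\mu_m,\lambda_m)\ge(1-\delta)\log\frac1{\Pb_\lambda(E)}-\log2.
\end{equation}
For $\lambda\in\mathrm{Alt}(\mu)$ we have $\Pb_\lambda(E)\le\delta$.

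Now let $m,b$ be in different clusters, and obtain $\lambda$ from $\mu$ by setting $\lambda_m=\mu_b$. For each of the $Q_b$ arms $b'$ with $\mu_{b'}=\mu_b$, exchange $m$ and $b'$ in the partition $\cC(\mu)$. The resulting partition separates $b'$ from the other $Q_b$ arms of $\lambda$ that equal it, and keeps those arms together. So these $Q_b$ partitions are distinct, and all are incorrect for $\lambda$. The exchange leaves $\lambda$ unchanged, so by symmetry each is output with probability $\Pb_\lambda(E)$. Hence $\Pb_\lambda(E)\le\delta/Q_b$.

In both cases some $D(\mu_m,\lambda_m)$ is at least $\Dl(\eta)$. By \eqref{eq:transport}, the vector with entries $(n_m+\log2/\Dl(\eta))/(1-\delta)$ satisfies \eqref{eq:I} and \eqref{eq:II}. Summing its entries proves the theorem.\qed

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}
By Pinsker's inequality, $\theta\mapsto P_\theta f$ is continuous for every bounded measurable $f$. The Donsker--Varadhan formula states that $D(z,\theta)=\sup_f\{P_zf-\log P_\theta e^f\}$ over such $f$. By continuity and compactness there is a finite set $\cF_0$ with
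\[
\max_{f\in\cF_0}\{P_zf-\log P_\theta e^f\}\ge D(z,\theta)-\kappa/2\qquad\text{for all }z,\theta.
\]
Let $\rho$ be so small that $d(z,z')\le4\rho$ implies $|P_zf-P_{z'}f|\le\kappa/4$ for all $f\in\cF_0$.

Distinct parameters have distinct laws. By compactness there are a finite $\cF\supset\cF_0$ and $\xi\in(0,\kappa/4]$ such that $d(\theta,\theta')\ge\rho$ implies $\|P_\theta-P_{\theta'}\|_\cF>2\xi$, where $\|P\|_\cF=\max_{f\in\cF}|Pf|$. Let $\cN$ be a finite $\xi/2$-net of $\Theta$ for this seminorm. It is also a $\rho$-net for $d$. With $\hat P_t$ the empirical measure, let $\hat\theta_t$ be the first $z\in\cN$ with $\|\hat P_t-P_z\|_\cF\le\xi$, and $\bot$ if there is none.

If $\|\hat P_t-P_\theta\|_\cF\le\xi/2$, then $\hat\theta_t$ is not bad. Hoeffding's inequality and a sum over $t'\ge t$ give \eqref{eq:bad}. If $d(\hat\theta_t,z)\le4\rho$, then $\hat P_tf\ge P_zf-\kappa/2$ for every $f\in\cF_0$. Markov's inequality for $e^{t\hat P_tf}$, with the best $f$, gives \eqref{eq:ld}.\qed

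\section{Proof of Theorem~\ref{th:pc}}\label{app:pc}
Let $M\ge M_0$ and fix any $\lambda\in\Theta^M$. In round $j$, condition on the census, the plan and the choice of anchors. We assume nothing about the accuracy of the census. Define the declarations as if there were no time limit. They are independent across arms.

Suppose that $d(z,y)>s$ and $d(\lambda_m,y)\le15\rho$. Then $D(z,\lambda_m)-\kappa\ge D(z,y)-2\kappa\ge(1-\eps)D(z,y)$. Summing \eqref{eq:ld} over $t\ge n(z)$ gives
\begin{equation}\label{eq:decl}
\Pb_\lambda(m\text{ is declared at }z)\le C_2e^{-(1-\eps)n(z)D(z,y)},\qquad C_2=(1-e^{-\Dl(s)/2})^{-1}.
\end{equation}

Let $N_y$ be the number of non-anchor arms of $\lambda$ in the cell with center $y$. Call this cell \emph{crowded} if $N_y\ge J$. The non-anchor arms in the other cells are \emph{stray}, and there are at most $JH$ of them. Put $A_1=2H(2H^2+1)$. Call a crowded cell \emph{explained} if some $z_y\in S$ has $d(z_y,y)\le14\rho$ and $N_y\le A_1V_{z_y}$, and fix such a point. Under the conditioning, all these notions are deterministic. We bound the probabilities of four events.

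\emph{Event $E_1$: the estimate of some anchor is bad.} By \eqref{eq:bad}, its probability is at most $HC_0e^{-L_j}$.

\emph{Event $E_2$: in some crowded cell, at least half of the arms have a bad estimate at a time $t\ge\min_zn(z)$.} For one arm, this has probability $q\le C_0p_je^{-c\eps L_j}\le e^{-c\eps L_j}/4$. For one cell, it has probability at most $2^{N_y}q^{N_y/2}\le e^{-c\eps JL_j/2}\le e^{-L_j}$. So $\Pb_\lambda(E_2)\le He^{-L_j}$.

\emph{Event $E_3$: an arm in an explained cell $y$ is declared at some $z$ with $\ell(z)\ne\ell(z_y)$.} By \eqref{eq:lp} and \eqref{eq:budget},
\[
(1-\eps)n(z)D(z,z_y)\ge L_j+\log\min\{V_z,V_{z_y}\}+\log\frac M{V_z}\ge L_j+\log V_{z_y}.
\]
The arms of the cell are within $15\rho$ of $z_y$. So \eqref{eq:decl} and a union bound give $\Pb_\lambda(E_3)\le H^2A_1C_2e^{-L_j}$.

\emph{Event $E_4$: for some threat $Y$, each $(z,y)\in Y$ has a stray arm in cell $y$ declared at $z$.} There are at most $(H+1)^{JH}$ ways to select some stray arms and a point for each. By independence, \eqref{eq:decl} and the threat constraint, a selection that forms a threat is realized with probability at most $C_2^{JH}e^{-L_j}$.

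Thus the union of the four events has probability at most $Ae^{-L_j}=\eps\delta2^{-j}$, where
\[
A=HC_0+H+H^2A_1C_2+((H+1)C_2)^{JH}.
\]

Suppose that none of the events occurs and that the round produces an output. In a crowded cell $y$, more than half of the arms are declared within $6\rho$ of $y$. So some $z$ within $6\rho$ of $y$ has $U_z\ge N_y/(2H)$, and \eqref{eq:check} shows that the cell is explained. Since $E_3$ fails, all its non-anchor arms receive the label $\ell(z_y)$.

Let $Y$ consist of the pairs $(z,y)$ with $d(z,y)>s$ such that a stray arm in cell $y$ was declared at $z$. Compare $Z+Y$ with the family formed by $\lambda$ and the output labels.
\begin{itemize}
\item Each member of $Z+Y$ is within $3\rho$ of an anchor or a stray arm with the same label.
\item Each arm is within $2s$ of a member of $Z+Y$ with its label. The distance is at most $3\rho$ for an anchor, $15\rho$ for another arm in a crowded cell, and $s+\rho$ for a stray arm.
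\end{itemize}
The two families are therefore $2s$-close. If the output were incorrect, $Y$ would be a threat and $E_4$ would occur. So the output is correct.

Hence the rounds err with total probability at most $\eps\delta$. Appendix~\ref{app:few} gives the same bound for $M<M_0$. The fallback errs with probability at most $\eps\delta$, and the initial guess with probability at most $(1-2\eps)\delta$. Finally, if $\lambda$ has margin $\eta'>0$, every fallback stage $k\ge2/\eta'$ stops with probability at least $1/2$. So CASBOC stops almost surely.\qed

\section{The Cost of the Rounds}\label{app:cost}
Let $M\ge M_0$, let $\mu$ have margin $\eta$, and put $\Lambda=\log(M_2/\delta)$. From now on, $C$ denotes constants that do not depend on $M,\delta,\mu$ or $j$, and the constants in $O(\eps)$ are absolute. Here $N_y$ counts all arms of $\mu$ in cell $y$.

An arm is \emph{misassigned} if $d(z_m,\mu_m)>\rho$. A census is \emph{good} if the misassigned arms form at most a fraction $p_j$ of the arms assigned to each point, and at most a fraction $p_j$ of the arms in each cell.

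\begin{lemma}\label{lem:census}
There are integers $t_j\le Cj$ for which the census of round $j$ is good with probability at least $1-p_j$ and uses at most $CMj$ samples in expectation.
\end{lemma}
\begin{proof}
Generate an infinite stream for each arm in advance. Let $X_t$ count the arms with a bad estimate at some time at or after $t$. By \eqref{eq:bad} and Markov's inequality, $X_t\le p_jMe^{-ct/2}$ for all $t\ge t_j$, except with probability at most $\sum_{t\ge t_j}C_0e^{-ct/2}/p_j$. If $z$ opens at time $t$, then $V_z\ge Me^{-ct/2}$ and at most $X_t$ arms are misassigned to $z$. This gives the first property.

By Markov's inequality, the second property fails with probability at most $HC_0e^{-ct_j}/p_j$. Let $t_j$ be the least positive integer for which the two failure bounds add up to at most $p_j$. Then $t_j\le Cj$.

An arm left unassigned at time $t$ has either an unopened estimate or the estimate $\bot$. The expected number of such arms is at most $HMe^{-ct/2}+C_0Me^{-ct}$. Summing over $t$ bounds the cost by $Mt_j+CM$.
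\end{proof}

Suppose the census is good. At least half of the arms in cell $y$ are assigned within $2\rho$ of $y$. Hence
\begin{equation}\label{eq:rep}
\text{each nonempty cell }y\text{ has a point }z\in S\text{ with }d(z,y)\le2\rho\text{ and }V_z\ge N_y/(2H).
\end{equation}
Define the \emph{rounded instance} $\mu'$ by $\mu'_m=z_m$, except that a misassigned arm is placed at the point that \eqref{eq:rep} gives for its cell. Let $V'_z$ be the number of arms of $\mu'$ at $z$. Then $\mu'\in\mathcal B_{3\rho}(\mu)$ and $V'_z\ge(1-p_j)V_z\ge V_z/2$. So $\mu'$ occupies exactly the points of $S$, the family $Z$ has margin $\eta/2$, and $\hat V\le2M_2$. In particular,
\begin{equation}\label{eq:cap}
\bar u\le(\Lambda+Cj)/\Dl(s),\qquad p\bar u\le\eps\Lambda+Cj.
\end{equation}
Call a round \emph{live} if its census is good and it passes line 3.

\begin{lemma}\label{lem:live}
For a large enough constant $C_1$, the following holds conditionally on the census of a live round. The round produces an output with probability at least $1-\eps$. Its remaining expected cost is at most $\mathrm{LP}/(1-\eps)+3\eps M\Lambda+CMj$.
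\end{lemma}
\begin{proof}
Since $H/c\le\eps M$, the anchors cost at most $\eps ML+CMj$. They all pass except with probability $H(1+C_0)p_j$.

Let $W_m$ be one plus the time of the last bad estimate of arm $m$ in its screening stream, with $W_m=1$ if there is none. As $d(\mu_m,\mu'_m)\le3\rho$, the arm is declared by time $n(\mu'_m)+W_m+1$. The entropy of a law on $H$ points is at most $\log H$, so \eqref{eq:rep} gives
\[
\sum_m\log\frac M{V_{\mu'_m}}\le\sum_zV_z\log\frac M{V_z}+\sum_yN_y\log\frac{2HM}{N_y}\le M\log(2H^3).
\]
At most $p_jM$ arms are misassigned. Therefore
\[
\sum_mn(\mu'_m)\le\frac{\mathrm{LP}+p_jM\bar u}{1-\eps}+\eps ML_j+CMj.
\]
Together with \eqref{eq:cap} and $\E W_m\le C$, this gives the cost bound.

The first term on the right is at most $2M\bar u$. The $W_m$ are independent and $\E e^{cW_m/2}\le C$. So for large $C_1$, Markov's inequality shows that the limit $T_j$ is exceeded with probability at most $p_j$.

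It remains to verify \eqref{eq:check}. An arm declared at $z$ with an estimate that is not bad lies in a cell whose center is within $6\rho$ of $z$. By \eqref{eq:rep}, there are at most $2H^2\max\{V_{z'}:d(z,z')\le8\rho\}$ such arms. The expected number of arms declared at $z$ with a bad estimate is at most $C_0Me^{-cn(z)}\le C_0p_jV_z$. This number exceeds $V_z$ with probability at most $C_0p_j$. The total failure probability is at most $4HC_0p_j\le\eps$.
\end{proof}

\begin{lemma}\label{lem:total}
Suppose that $\mathrm{LP}\le\Gamma+CMj$ in every live round $j$, for a fixed $\Gamma\ge0$. Then the rounds use at most $(1-\eps)^{-2}\Gamma+O(\eps)M\Lambda+CM$ samples in expectation.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:live}, the expected number of live rounds is at most $1/(1-\eps)$. Let $j_*=\lceil(\log(2M_2))^{1/3}\rceil$. From round $j_*$ on, every good census is live, so each round stops with probability at least $1-2\eps$. The censuses and all the terms $CMj$ therefore contribute at most $CMj_*^2\le\eps M\Lambda+CM$.

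After a census that is not good, line 3 and the time limit bound the remaining cost of the round by $M(2/\Dl(s)+2\eps)L+CMj^3$. Multiplying by $p_j$ and summing over $j$ gives $O(\eps)ML+CM$.
\end{proof}

\section{Two Geometric Lemmas for SLINK}\label{app:geo}
In this appendix, $Z$ is a labeled family with $K$ labels, and $X$ is a finite family that uses only these labels.

\begin{lemma}\label{lem:three}
There is $X_0\subset X$ with at most three members such that $\dout(Z\cup X_0)=\dout(Z\cup X)$ and $\din(Z\cup X_0)\ge\din(Z\cup X)$.
\end{lemma}
\begin{proof}
Keep the members of $X$ that belong to one closest pair with different labels. Take a widest split, if there is a split. One side contains a member of $Z$. If the other side does not, keep one of its members too. Deleting the rest of $X$ preserves the pair and cannot narrow the split.
\end{proof}

A threat is only close to an invalid family. The next lemma makes it invalid, using a perturbation of $Z$ that does not depend on the threat.

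\begin{lemma}\label{lem:repair}
Let $\Theta$ be convex in a Hilbert space. Let $v_1,v_2$ attain $\Delta=\dout(Z)$, and let $0<h<\Delta/2$. Let $v'_1$ and $v'_2$ be the points of the segment $[v_1,v_2]$ at distance $h$ from $v_1$ and $v_2$, with the labels of $v_1$ and $v_2$. Obtain $Z'$ from $Z$ by adding $v'_1,v'_2$ and possibly deleting $v_1$, $v_2$ or both. If
\[
\dout(Z\cup X)\le\din(Z\cup X)+h,
\]
then moving at most one member of $X$ by at most $7h$ gives a family $X'$ for which $Z'\cup X'$ is invalid.
\end{lemma}
\begin{proof}
Let $w=\dout(Z\cup X)$. When $w>h$, fix a split of $Z\cup X$ of width at least $w-h$. If $v_i$ has the label of this split, put $v'_i$ on the side of $v_i$. This applies to at most one $i$. So the corresponding split of $Z'\cup X$ has width at least $w-2h$.

If $w=\Delta$, then $\|v'_1-v'_2\|=w-2h$, and $Z'\cup X$ is already invalid.

Otherwise $w$ is attained by a pair $y,x$ with $y\in X$. Some member $x'$ of $Z'\cup X$ has the label of $x$ and is within $h$ of $x$. If $w\le6h$, move $y$ to $x'$. One point then carries two labels, so the family is invalid.

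If $w>6h$, move $y$ to $y'=(1-\alpha)y+\alpha x$, where $\alpha=6h/w$. Then $\|y'-x'\|\le w-5h$. Suppose $y$ takes part in the split, and let $b\in Z\cup X$ be on the other side. Then $\|b-y\|\ge w-h$. Also $\|b-x\|\ge w$, since $b$ and $x$ have different labels. Hence
\begin{align*}
\|b-y'\|^2&=(1-\alpha)\|b-y\|^2+\alpha\|b-x\|^2-\alpha(1-\alpha)w^2\\
&\ge(w-h)^2-6h(w-6h)\ge(w-4h)^2.
\end{align*}
Passing from $b=v_i$ to $v'_i$ loses at most $h$ more. In all cases the split keeps a width of at least $w-5h$. So $\din\ge\dout$ for $Z'\cup X'$.
\end{proof}

\section{Proofs of Theorems~\ref{th:main} and~\ref{th:any}}\label{app:main}
Let $M\ge M_0$. We bound $\mathrm{LP}$ in a live round by exhibiting a feasible $u$. By \eqref{eq:cap}, every $u$ with $0\le u\le\bar u$ satisfies
\begin{equation}\label{eq:obj}
\sum_zV_zu(z)\le\sum_zV'_zu(z)+\eps M\Lambda+CMj.
\end{equation}

\subsection{Any rule}
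Take
\[
u(z)=\min\Big\{\bar u,\ \frac{L_j+\log2}{\Dl(s)}+\max_{z':\,\ell(z')\ne\ell(z)}\frac{\log V'_{z'}}{D(z,z')}\Big\}.
\]
This is feasible, since $V'_{z'}\ge V_{z'}/2$ and every divergence in \eqref{eq:lp} is at least $\Dl(s)$. By \eqref{eq:obj},
\begin{equation}\label{eq:lpany}
\mathrm{LP}\le\Phi_r(\mu)+CML+\eps M\Lambda+CMj.
\end{equation}

\subsection{Single linkage}
The extra move in Lemma~\ref{lem:repair} changes a divergence by a factor close to one only if the original move was much longer. We handle this by averaging over the $I$ scales.

For $i\in[I]$, obtain $\mu^i$ from $\mu'$ by moving one arm from $v_1$ to $v'_1$ and one arm from $v_2$ to $v'_2$, as in Lemma~\ref{lem:repair} with $h=12a_i$. Then $\mu^i\in\mathcal B_r(\mu)$. Let $n^i$ attain $\Psi(\mu^i,\delta)$. By convexity and symmetry, we may take it to be equal on equal arms.

Call $z$ \emph{large} if $V'_z\ge5$. For such $z$, let $n^i(z)$ be the value of $n^i$ on the arms of $\mu^i$ at $z$, and put
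\[
u(z)=\min\Big\{\bar u,\ \frac{1+\eps}{1-\eps}\cdot\frac1I\sum_{i=1}^In^i(z)+\frac{L_j-L+\log4}{\Dl(s)}\Big\}.
\]
For the other points put $u(z)=\bar u$. We need only check the constraints in which every $u(z)$ is below $\bar u$. In these, every such $z$ is large.

\emph{Pair constraints.} Let $\ell(z')\ne\ell(z)$. The instance $\mu^i$ has an arm $b$ with label $\ell(z')$, within $12a_1$ of $z'$, and with $Q_b\ge V_{z'}/4$. Indeed, if $V'_{z'}\ge2$, at least half of the arms at $z'$ stay there. If $V'_{z'}=1$, then $V_{z'}\le2$. Since $d(z,z')>a_0$, \eqref{eq:II} and \eqref{eq:scale} give
\[
(1+\eps)n^i(z)D(z,z')\ge L+\log(V_{z'}/4).
\]
Averaging over $i$ gives $u(z)D(z,z')\ge L_j+\log V_{z'}$.

\emph{Threat constraints.} For a threat $Y$, the family $Z+Y$ has $\dout\le\din+8s$. By Lemma~\ref{lem:three}, so does $Z+Y_0$ for some $Y_0\subset Y$ with at most three pairs. Call $d(z,y)$ the length of a pair. For all but at most three indices $i$, no pair of $Y_0$ has its length in $(a_i,a_{i-1}]$.

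Fix such an $i$. Delete the pairs of length at most $a_i$, and let $Y_i$ be what remains. The families $Z+Y_i$ and $Z+Y_0$ are $a_i$-close, so $Z+Y_i$ has $\dout\le\din+12a_i$. By Lemma~\ref{lem:repair}, there are points $y'$ with $d(y,y')\le84a_i$, one for each $(z,y)\in Y_i$, such that adding the members $(y',\ell(z))$ to the labeled instance $\mu^i$ makes it invalid.

We can realize these members by moving distinct arms of $\mu^i$ from $z$ to $y'$. Each $z$ involved is large, so an arm remains there. The result lies in $\mathrm{Alt}(\mu^i)$. All pairs of $Y_i$ are longer than $a_{i-1}$, so \eqref{eq:I} and \eqref{eq:scale} give
\[
(1+\eps)\sum_{(z,y)\in Y}n^i(z)D(z,y)\ge L.
\]
This holds for a fraction at least $1-3/I\ge1-\eps$ of the indices. Hence $\sum_Yu(z)D(z,y)\ge L+(L_j-L)=L_j$.

So $u$ is feasible. At most $4H+2$ arms are displaced or lie at points that are not large. By \eqref{eq:cap} and $M\ge M_0$, they contribute at most $\eps M\Lambda+CMj$ to $\sum_zV'_zu(z)$. With \eqref{eq:obj},
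\begin{equation}\label{eq:lpsl}
\mathrm{LP}\le\frac{1+\eps}{1-\eps}\Psi_r(\mu,\delta)+2\eps M\Lambda+CMj.
\end{equation}

\subsection{Conclusion of the proofs}
Insert \eqref{eq:lpsl} or \eqref{eq:lpany} into Lemma~\ref{lem:total}. By \eqref{eq:size}, $M\Lambda\le\Du\Psi_r+CM$ for SLINK, and $M\Lambda\le\Du\Phi_r+CML$ for any rule. The expected cost of the rounds is therefore at most
\[
\big(1+O(\eps)(1+\Du)\big)\Psi_r+CM\qquad\text{and}\qquad\big(1+O(\eps)(1+\Du)\big)\Phi_r+CML,
\]
respectively. For $M<M_0$, Appendix~\ref{app:few} proves the first bound for every rule. The second then follows from $\Psi_r\le\Phi_r+CML$.

The fallback multiplies the cost by at most $1+\eps$. The initial guess multiplies it by $1-\delta+2\eps\delta\le(1+2\eps)(1-\delta)$. Rescaling $\eps$ gives the first inequality of each theorem. The second follows from \eqref{eq:R} and $\Phi_r\le\Psi_r$.\qed

\section{Fewer than $M_0$ Arms}\label{app:few}
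In this case a standard estimate-then-verify scheme suffices. Put $B_0=M_0/\Dl(\eta/2)$. Every instance $z$ with margin $\eta/2$ satisfies, for $\delta'\le\delta$,
\begin{equation}\label{eq:few}
\Psi(z,\delta')\le B_0\log(M_0/\delta'),\qquad\Psi(z,\delta')\le\Psi(z,\delta)+B_0\log(\delta/\delta').
\end{equation}
For the first bound take all $n_m$ equal. For the second add the same amount to each $n_m$.

Apply Lemma~\ref{lem:est} afresh with $\kappa=\eps/B_0$ and $\rho\le r$. Put $L'_j=\log(2^jM_0/(\eps\delta))$ and $q_j=\eps2^{-j}/(1+B_0)$. Choose integers $t'_j\le Cj$ with $2M_0C_0e^{-ct'_j}\le q_j$.

Round $j$ samples each arm $t'_j$ times. It ends unless the estimates form an instance $z$ with margin $\eta/2$. It then takes $n$ attaining $\Psi(z,e^{-L'_j})$ and draws $\lceil n_m/(1-2\eps)\rceil+t'_j$ fresh samples from arm $m$. It outputs $\cC(z)$ if each new estimate is within $2\rho$ of $z_m$.

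By \eqref{eq:few}, $\kappa\sum_mn_m\le2\eps L'_j$. If $\lambda\in\mathrm{Alt}(z)$, then \eqref{eq:ld} and \eqref{eq:I} bound the probability of an output by
\[
\exp\Big(-\sum_m\frac{n_m(D(z_m,\lambda_m)-\kappa)_+}{1-2\eps}\Big)\le e^{-L'_j}.
\]
These bounds sum to at most $\eps\delta$.

Now let $\mu$ have margin $\eta$. With probability at least $1-q_j$, no estimate in round $j$ is bad, and the round produces an output. If the first estimates are not bad, then $z\in\mathcal B_r(\mu)$, and by \eqref{eq:few} the round costs at most $\Psi_r/(1-2\eps)+Cj$. In any case it costs at most $2B_0L+Cj$. The total expected cost is thus at most $(1+O(\eps))\Psi_r+O(\eps)L+C$.

If $\mathrm{Alt}(\mu)$ is nonempty, \eqref{eq:I} gives $L\le\Du\Psi_r$, which proves the required bound. If it is empty, all instances have the same partition. This partition is a single cluster, as one sees by taking all arms equal. Then $\Psi$ vanishes identically and the cost is at most $C$.

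\section{Proof of Corollary~\ref{cor:pop}}\label{app:pop}
The function $1/D_G$ is bounded and continuous on the support of $G$. So its average over the arms tends to $F=\int dG/D_G$.

\emph{Upper bound.} Since $Q_b\le M$ and $D$ is uniformly continuous, $\Phi_r(\mu^{(M)})\le(F+o(1))M\log M$ as $M\to\infty$ and $r\to0$. Apply Theorem~\ref{th:any}, letting $\eps,\eta,r$ tend to zero so slowly that $C\le(\log M/L)^{1/2}$ for large $M$. This choice depends only on $M$ and $\delta$.

\emph{Lower bound.} Write $\mu=\mu^{(M)}$. Symmetrize the algorithm and define $n_m$ and $E$ as in Appendix~\ref{app:lb}. We may assume $\sum_mn_m\le FM\log M$.

Fix $a>0$ smaller than half the distance between any two of the sets $\Omega_k$. Cover the support by finitely many open balls of radius $a$ centered in it. For some $\beta>0$ and all large $M$, each ball contains at least $\beta M$ arms, all from one cluster. At least $\beta M/2$ of them have $n_b\le(2F/\beta)\log M$.

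Partition $\Theta$ into finitely many pieces on each of which $D\le a\beta/(2F)$. By the pigeonhole principle, each ball contains a set $\mathcal A$ of at least $\beta'M$ of these arms that lie in a single piece, where $\beta'>0$ does not depend on $M$. Let $y$ be a point of that piece. Then $n_bD(\mu_b,y)\le a\log M$ for every $b\in\mathcal A$.

Given an arm $m$, take a ball that contains a minimizer in the definition of $D_G(\mu_m)$, with its $\mathcal A$ and $y$. Let $\lambda$ be $\mu$ with $\mu_m$ replaced by $y$. Exchanging $m$ with $b\in\mathcal A$ in $\cC(\mu)$ gives $|\mathcal A|$ distinct partitions, of which at most one is correct for $\lambda$. So for some $b$, the exchanged partition is output under $\lambda$ with probability at most $\delta/(|\mathcal A|-1)$.

By symmetry, this probability equals $\Pb_{\lambda'}(E)$, where $\lambda'$ differs from $\mu$ only in $\lambda'_m=\mu_b$ and $\lambda'_b=y$. Now \eqref{eq:transport} gives
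\[
n_mD(\mu_m,\mu_b)+a\log M\ge(1-\delta)\log(\beta'M-1)-\log2.
\]
Finally, $D(\mu_m,\mu_b)\le D_G(\mu_m)+\omega(a)$, where $\omega(a)\to0$ as $a\to0$ by uniform continuity. Divide by this quantity, sum over $m$, and let $M\to\infty$ and then $a\to0$.\qed

\end{document}
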